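\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cb}{\overline{c}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf A Short Convergence Proof for Extremum Seeking through an Euler-Bernoulli Beam with Corrected Boundary Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of convergence for extremum seeking (ES) of a locally quadratic static map actuated through an Euler-Bernoulli (EB) beam. In 2025, Biazetto, de Andrade, Oliveira and Krstic stated that their closed loop has a locally exponentially stable periodic solution of size $\cO(1/\omega)$, where $\omega$ is the probing frequency. We show that this is false for the control laws as printed: no periodic solution is exponentially stable in the energy norm. In 2026, the same authors revised the laws and obtained the weaker order $\cO(\omega^{-1/2})$. For the revised laws, with fixed gains and large $\omega$, we prove local exponential stability and the three ultimate bounds originally stated. With one more stage in the low-pass filter, we also prove the original $\cO(1/\omega)$ bound on the whole state, which fails without that stage. The proof uses one Volterra transformation and one integration by parts in an ordinary differential equation. It needs no averaging theorem, Lyapunov functional, or frequency-response estimate.
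\end{abstract}

\section{Introduction}

The Euler-Bernoulli (EB) partial differential equation (PDE) is the basic model of a slender flexible structure, such as a robot arm \cite{Liu} or a wing \cite{He}. For a beam with one sliding end, Smyshlyaev, Guo and Krstic \cite{SGK} obtained any prescribed decay rate by writing the beam as a Schr\"odinger equation and applying backstepping. Cascades of that equation with an ordinary differential equation (ODE) were stabilized in \cite{Ren}.

Extremum seeking (ES) locates the optimum of an unknown map by probing it periodically, and it is usually analyzed by averaging \cite{KW}. It was extended to delays in \cite{OKT} and then to several classes of PDEs \cite{OK}, with the help of averaging in infinite dimensions \cite{HVL}.

Biazetto, de Andrade, Oliveira and Krstic \cite{B25} applied ES to the EB beam. Their Theorem~1 asserts a locally exponentially stable periodic solution of size $\cO(1/\omega)$, with ultimate bounds on the map input, the position actuator and the output. Their control laws pass the entire feedback through a low-pass filter. In \cite{B26}, they revised the laws, filtering only the terms that depend on the map, and proved the theorem with $\omega^{-1/2}$ in place of $1/\omega$. That work is the closest to ours. It uses two backstepping transformations, a Lyapunov functional for the averaged system, and a periodic correction built from a high-frequency estimate that must hold at the resonances of the beam \cite[Sec.~4, Remark~1]{B26}.

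In this paper, we give a shorter proof that also restores the order $1/\omega$, for a map that is exactly quadratic near its maximum and for gains fixed before $\omega$. Some change in the laws of \cite{B25} is unavoidable, because the theorem is false for them (Proposition~\ref{prop:false}). We therefore use the laws of \cite{B26}, with a filter of order $m=1$, as there, or $m=2$. For $m=2$, Theorem~\ref{thm:main} gives every conclusion of \cite[Thm.~1]{B25}. For $m=1$, it gives all of them except the $\cO(1/\omega)$ bound on the whole state, whose sharp order is then $\omega^{-1/2}$ (Proposition~\ref{prop:sharp}).

The simplification is that the PDE need not be averaged. The oscillating terms enter only a stable ODE, and they depend only on quantities whose time derivatives are bounded by the state. One integration by parts in that ODE shows that the gain from the beam to the ODE is $\cO(1/\omega)$. The gain in the other direction is bounded, so the loop contracts.

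Several ingredients are borrowed. The kernel comes from \cite{SGK,KS}, and the probing signal from \cite{B25}. The finite-dimensional subsystem of the averaged loop, and its stability condition for $m=1$, were found in \cite{B26}. The integration by parts is the classical change of variables of averaging theory \cite[Sec.~10.4]{Khalil}. Obtaining a periodic solution from the mutual convergence of solutions is also classical \cite{Pavlov}. For maps without actuator dynamics, periodic ES solutions are obtained without an averaging theorem in \cite{KK}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} describes the controller and reduces the closed loop to a target system. Section~\ref{sec:stability} proves the theorem. Section~\ref{sec:filter}, which that proof does not use, explains why the filter has to be changed, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

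\subsection{Euler-Bernoulli Beam Model}

The displacement $u(t,x)$, $t\ge0$, $x\in[0,1]$, obeys
\begin{align}
&u_{tt}+u_{xxxx}=0,\qquad u_x(t,0)=u_{xxx}(t,0)=0,\label{eq:beam}\\
&u(t,1)=\theta_1(t),\qquad u_{xx}(t,1)=\theta_2(t),
\end{align}
with position input $\theta_1$ and moment input $\theta_2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(0,1)$, and $H^k=H^k(0,1)$.

\subsection{Control Problem}

The output is $y=Q(\Theta)$, where $\Theta(t)=u(t,0)$ and $Q$ is unknown. The aim is to bring $\Theta$ close to the maximizer $\Theta^*$.

\begin{assum}\label{as:Q}
There are $H<0$ and $r_Q\in(0,\infty]$ such that
\[
Q(\Theta)=y^*+\tfrac{H}{2}(\Theta-\Theta^*)^2\quad\text{for }|\Theta-\Theta^*|<r_Q .
\]
\end{assum}

This is the quadratic model used in both \cite{B25} and \cite{B26}.

\section{Extremum Seeking Boundary Control Design}\label{sec:design}

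\subsection{Demodulation and Probing Signals}

Fix an amplitude $a$ with $0<|a|<r_Q$. The gradient and Hessian estimates are \cite{GKN}
\begin{equation}\label{eq:GH}
G=\frac2a\sin(\omega t)\,y,\qquad \hat H=-\frac{8}{a^2}\cos(2\omega t)\,y .
\end{equation}
Differentiation shows that
\[
R(t,x)=\tfrac a2\big[\cosh(\sqrt\omega x)+\cos(\sqrt\omega x)\big]\sin(\omega t)
\]
satisfies \eqref{eq:beam}, with $R(t,0)=a\sin(\omega t)$. The probing signals are $S_1=R(t,1)$ and $S_2=R_{xx}(t,1)$. The amplitude of $S_1$ is
\[
r(\omega)=\tfrac12\big|a(\cosh\sqrt\omega+\cos\sqrt\omega)\big|.
\]

\subsection{Estimation Errors and Error Dynamics}

Put $\alpha=u-R-\Theta^*$, $\beta=\alpha_t$, $\vartheta=\alpha(t,0)$ and $U_j=\frac{d}{dt}(\theta_j-S_j)$. Then $\alpha$ satisfies \eqref{eq:beam}, and
\begin{equation}\label{eq:outputs}
\Theta-\Theta^*=\vartheta+a\sin(\omega t),\quad
\theta_1-\Theta^*=\alpha(t,1)+S_1 .
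\end{equation}
The error dynamics considered in \cite{B25} are
\begin{equation}\label{eq:error}
\begin{aligned}
&\dot\vartheta=\beta(t,0),\qquad \beta_{tt}+\beta_{xxxx}=0,\\
&\beta_x(t,0)=\beta_{xxx}(t,0)=0,\\
&\beta(t,1)=U_1,\qquad \beta_{xx}(t,1)=U_2 .
\end{aligned}
\end{equation}

As in \cite{B26}, the controller contains a real integrator $\dot\eta=\alpha_{xx}(t,0)$. We combine it with the beam state into a complex displacement,
\begin{equation}\label{eq:psi}
\psi(t,x)=\alpha(t,x)-i\eta(t)+i\int_0^x(x-\xi)\beta(t,\xi)\,d\xi .
\end{equation}
Conversely, $\alpha=\re\psi$, $\beta=\im\psi_{xx}$ and $\eta=-\im\psi(t,0)$. Because $\alpha_{xxx}(t,0)=0$, the equations $\alpha_t=\beta$, $\beta_t=-\alpha_{xxxx}$ and $\dot\eta=\alpha_{xx}(t,0)$ are together equivalent to
\begin{equation}\label{eq:schr}
\psi_t=-i\psi_{xx}\quad(=\beta-i\alpha_{xx}).
\end{equation}

\subsection{Backstepping Transformation}

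Fix $c>0$. Let $Lf=-if''-cf$, and let
\begin{align*}
(Tf)(x)&=f(x)-\int_0^x\kappa(x,\xi)f(\xi)\,d\xi,\\
\kappa(x,\xi)&=-\frac{icx}{2}\sum_{k\ge0}\frac{\big(ic(x^2-\xi^2)/4\big)^k}{k!\,(k+1)!}.
\end{align*}
This is the kernel of \cite{SGK,KS}, written as a power series.

\begin{lem}\label{lem:T}
The operator $T$ is an automorphism of $H^k$ for each integer $k\ge0$. For $f\in H^2$, it preserves $f(0)$ and $f'(0)$, and
\begin{equation}\label{eq:intertwine}
LTf=T(-if'')\qquad\text{if }f'(0)=0 .
\end{equation}
\end{lem}

\begin{proof}
The Volterra operator $I-T$ has a smooth kernel. Hence $T$ is invertible on $L^2$ by the Neumann series, and on $H^k$ because $I-T$ gains one derivative. The values at $0$ are preserved because $\kappa(0,0)=0$. Termwise differentiation gives $\kappa_{xx}-\kappa_{\xi\xi}=ic\kappa$ and $\kappa_\xi(x,0)=0$, while $\kappa(x,x)=-icx/2$. For $f'(0)=0$, integrating by parts twice therefore yields
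\[
(Tf)''-T(f'')=icf-ic\int_0^x\kappa(x,\xi)f(\xi)\,d\xi=ic\,Tf,
\]
which is \eqref{eq:intertwine}.
\end{proof}

Let $\cA$ be the restriction of $L$ to
\[
D(\cA)=\{f\in H^2: f'(0)=f(1)=0\}.
\]
Since $\cA+c$ is skew-adjoint, $\cA$ is invertible and
\begin{equation}\label{eq:decay}
\|e^{t\cA}\|=e^{-ct}.
\end{equation}
Put $\gamma=(T1)(1)$. By Lemma~\ref{lem:T}, $LT1=0$ and $(T1)'(0)=0$. Thus $\gamma\ne0$, for otherwise $T1$ would be a nonzero element of $\ker\cA$. The function $d=T1/\gamma$ satisfies
\begin{equation}\label{eq:d}
Ld=0,\qquad d'(0)=0,\qquad d(1)=1 .
\end{equation}

\subsection{Control Laws}

Choose gains $K,\mu>0$, a bandwidth $\cb>0$ and a filter order $m\in\{1,2\}$. The controller is
\begin{align}
\dot U_1-iU_2&=\int_0^1\kappa(1,\xi)(\beta_t-i\beta_{xx})(t,\xi)\,d\xi+F,\label{eq:law}\\
D_m\big(\tfrac{d}{dt}\big)F&=K\big(\mu\gamma\,G+\hat H E\big),\label{eq:filter}\\
E&=\big(T[\psi_t+\mu(\psi-\vartheta)]\big)(1),\label{eq:E}
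\end{align}
where
\[
D_1(s)=1+\frac{s}{\cb},\qquad D_2(s)=D_1(s)\Big(1+\frac{s}{(1+K)\cb}\Big).
\]
The unknown $\Theta^*$ cancels in $\psi-\vartheta$. So the controller uses only $y$, the beam state and its own states.

For $m=1$ these are the laws (95)--(98) of \cite{B26}, with $\mu_d=K$ and $\mu_p=K\mu$ in the notation used there. Indeed, with $v=\psi_{tt}=\beta_t-i\beta_{xx}$, Taylor's formula and \eqref{eq:schr} give
\begin{align*}
\psi_t&=\psi_t(t,0)+i\textstyle\int_0^x(x-\xi)v\,d\xi,\\
\psi&=\psi(t,0)+\tfrac{i}{2}x^2\psi_t(t,0)-\tfrac16\textstyle\int_0^x(x-\xi)^3v\,d\xi,
\end{align*}
and these turn $KE$ into the bracket in \cite[(95)]{B26}.

The closed-loop state is $Z=(\alpha,\beta,\eta,F,\dots,F^{(m-1)})$. As in \cite{B26}, it belongs to
\begin{multline*}
\cH=\{Z\in H^4\times H^2\times\mathbb R\times\mathbb C^m:\\
\alpha'(0)=\alpha'''(0)=\beta'(0)=0\},
\end{multline*}
with $\alpha,\beta$ real and with the product norm. A \emph{solution} is a continuous $\cH$-valued function that satisfies \eqref{eq:schr}, \eqref{eq:law} and \eqref{eq:filter}. Here \eqref{eq:law} holds in the sense of distributions in $t$, with $U_1=\beta(t,1)$ and $U_2=\frac{d}{dt}\alpha_{xx}(t,1)$.

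\subsection{Target System}

Let $q=(\vartheta,E)\in\mathbb R\times\mathbb C$. By \eqref{eq:GH} and \eqref{eq:outputs}, $G$ and $\hat H$ are functions of $\vartheta$ and of the phase $\tau=\omega t$. If $|\vartheta|<r_Q-|a|$, expanding $(\vartheta+a\sin\tau)^2$ shows that their means over $\tau$ are $H\vartheta$ and $H$. In that region, therefore,
\begin{equation}\label{eq:Delta}
\Delta(\tau,q)=K\mu\gamma\,(G-H\vartheta)+K(\hat H-H)E
\end{equation}
is smooth, $2\pi$-periodic in $\tau$, and of zero mean in $\tau$.

Define new coordinates $(X,z)$ by
\begin{gather*}
\phi=T\psi,\qquad P=\phi(1),\qquad P_1=(L\phi)(1),\\
X=(P,P_1,F,\dots,F^{(m-1)}),\qquad z=L\phi-P_1d .
\end{gather*}
Set $\cb^*=\mu$ if $m=1$, and $\cb^*=2\mu+|H|$ if $m=2$.

\begin{lem}\label{lem:target}
The map $Z\mapsto(X,z)$ is a real-linear isomorphism of $\cH$ onto $\mathbb C^{m+2}\times D(\cA)$, normed by $|X|+\|\cA z\|$. It identifies closed-loop solutions with classical solutions of
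\begin{align}
\dot X&=AX+b\,\Delta(\omega t,q),\label{eq:X}\\
\dot z&=\cA z-Fd,\label{eq:z}
\end{align}
where the matrix $A$ and the vector $b$ do not depend on $\omega$, and $A$ is Hurwitz if $\cb>\cb^*$. Moreover, $q$ and $\dot q$ are real-linear functions of $Z$, with
\begin{equation}\label{eq:q}
|q|+\|\psi\|_{H^2}\le C(|X|+\|z\|),\qquad |\dot q|\le C\|Z\|_{\cH}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:psi} and Lemma~\ref{lem:T}, the map $(\alpha,\beta,\eta)\mapsto\phi$ is an isomorphism onto $\{\phi\in H^4:\phi'(0)=(L\phi)'(0)=0\}$. By \eqref{eq:d}, the map $\phi\mapsto(P,P_1,z)$ sends this space onto $\mathbb C^2\times D(\cA)$, with bounded inverse
\begin{equation}\label{eq:inverse}
\phi=Pd+\cA^{-1}(z+P_1d).
\end{equation}

Equation \eqref{eq:schr} is equivalent to $\phi_t=L\phi$, which gives $\dot P=P_1$. The law \eqref{eq:law} says that $\frac{d}{dt}(T\psi_t)(1)=F$, that is, $\dot P_1=F$. Then $\dot z=L\phi_t-Fd=\cA z-Fd$. Conversely, these three equations and \eqref{eq:inverse} give $\phi_t=P_1d+z=L\phi$.

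Since $E=P_1+\mu(P-\gamma\vartheta)$, the filter \eqref{eq:filter} becomes
\[
p\big(\tfrac{d}{dt}\big)P=\Delta(\omega t,q),\quad p(s)=s^2D_m(s)+K|H|(s+\mu).
\]
Its companion form is \eqref{eq:X}. Write $D_m=1+\nu_1s+\nu_2s^2$. By the Routh-Hurwitz test, $p$ is Hurwitz if and only if $\mu\nu_1+K|H|\nu_2/\nu_1<1$. For both values of $m$, the left side is at most $\cb^*/\cb$.

The first bound in \eqref{eq:q} follows from \eqref{eq:inverse} and $\vartheta=\re\phi(0)$. The second follows from $\dot\vartheta=\beta(t,0)$ and $\dot E=F+\mu(P_1-\gamma\dot\vartheta)$. Note that these two formulas do not involve $\Delta$.
\end{proof}

\section{Stability Analysis}\label{sec:stability}

We use two standard facts about $\dot x=\mathcal Gx+f$, where $\mathcal G$ generates a $C_0$-semigroup \cite[Thm.~6.1.2, Cor.~4.2.5]{Pazy}. If $f(t,x)$ is continuous, and globally Lipschitz in $x$ uniformly in $t$, then every initial state has a unique global mild solution. If $f=f(t)$ is $C^1$ and $x(0)\in D(\mathcal G)$, then this solution is classical.

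\begin{thm}\label{thm:main}
Let Assumption~\ref{as:Q} hold, and consider the laws \eqref{eq:law}--\eqref{eq:E} with $m\in\{1,2\}$. Fix $c,\mu>0$, $a\neq0$ and $0<\rho<r_Q-|a|$. For every $\cb>\cb^*$ and every $K>0$, there are $\omega^*,C,\sigma,\varepsilon>0$ such that the following holds for all $\omega\ge\omega^*$.

The closed loop has exactly one solution $Z^\Pi$ of period $\Pi=2\pi/\omega$ with $\sup_t|q|\le\rho$. Every initial state with $\|Z(0)-Z^\Pi(0)\|_{\cH}\le\varepsilon$ has a unique global solution, and
\begin{equation}\label{eq:stable}
\|Z(t)-Z^\Pi(t)\|_{\cH}\le Ce^{-\sigma t}\|Z(0)-Z^\Pi(0)\|_{\cH}.
\end{equation}
For all $t$, the periodic solution satisfies
\begin{align}
\|\alpha^\Pi(t)\|_{H^2}+\|\beta^\Pi(t)\|&\le C/\omega,\label{eq:size1}\\
\|Z^\Pi(t)\|_{\cH}&\le C/\omega\qquad\text{if }m=2.\label{eq:size2}
\end{align}
For both values of $m$, the solutions in \eqref{eq:stable} satisfy
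\begin{align}
\limsup_{t\to\infty}|\Theta(t)-\Theta^*|&\le|a|+C/\omega,\label{eq:b1}\\
\limsup_{t\to\infty}|\theta_1(t)-\Theta^*|&\le r(\omega)+C/\omega,\label{eq:b2}\\
\limsup_{t\to\infty}|y(t)-y^*|&\le|H|a^2+C/\omega^2.\label{eq:b3}
\end{align}
\end{thm}

\begin{proof}
No constant below depends on $\omega$. Choose $\sigma\in(0,c/2]$ with $|e^{tA}|\le Ce^{-2\sigma t}$. Multiply $\Delta$ by a smooth cutoff in $q$ that equals $1$ for $|q|\le\rho$ and has compact support in $\{|q|<r_Q-|a|\}$. Until Step~4 we work with this truncated system. The mean of $\Delta$ is still zero, so
\[
W(\tau,q)=\int_0^\tau\Delta(s,q)\,ds
\]
is periodic in $\tau$. Thus $\Delta$, $W$ and all their derivatives are bounded.

By \eqref{eq:q}, the nonlinearity is globally Lipschitz on $\mathbb C^{m+2}\times L^2$, so mild solutions are unique and global. Along them $X$, and hence $F$, is $C^1$. They are therefore classical when $Z(0)\in\cH$. They satisfy
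\begin{align}
X(t)={}&e^{tA}X(0)+\frac1\omega\,bW(\omega t,q(t))\nonumber\\
&+\frac1\omega\int_0^te^{(t-s)A}\big(AbW-bW_q\dot q\big)\,ds,\label{eq:I1}\\
z(t)={}&e^{t\cA}z(0)-\int_0^te^{s\cA}d\,F(t-s)\,ds,\label{eq:I2}\\
\cA z(t)={}&F(t)d+e^{t\cA}\big(\cA z(0)-F(0)d\big)\nonumber\\
&-\int_0^te^{s\cA}d\,\dot F(t-s)\,ds,\label{eq:I3}
\end{align}
where $W$ and $W_q$ under the integral are evaluated at $(\omega s,q(s))$. Formulas \eqref{eq:I1} and \eqref{eq:I2} are variation of constants for $X-bW/\omega$ and for $z$. Formula \eqref{eq:I3} follows by differentiating \eqref{eq:I2}.

Let $Z^0$ be the solution with $Z^0(0)=0$. Since $\Delta$ is bounded, \eqref{eq:X} bounds its $X$ and $\dot X$. Then \eqref{eq:I3} gives $\sup_t\|Z^0(t)\|_{\cH}\le B$ for a constant $B$.

\emph{Step 1: Contraction.}
Let $Z$ be any solution, and let $\bar Z$ be a solution bounded by $B$. Write $\delta$ for the difference between their values of any quantity, and put $\delta_0=\|\delta Z(0)\|_{\cH}$. Fix $t_1<\infty$, and let $[f]$ be the supremum over $[0,t_1]$ of $e^{\sigma t}$ times the norm of $f(t)$. Convolution with a kernel of size $\cO(e^{-2\sigma t})$ is bounded for $[\,\cdot\,]$, uniformly in $t_1$.

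By \eqref{eq:I2} and \eqref{eq:q}, $[\delta q]\le C(\delta_0+[\delta X])$. By \eqref{eq:X}, the same bound holds for $[\delta\dot X]$, and hence for $[\delta\dot F]$. Then \eqref{eq:I3} gives
\begin{equation}\label{eq:gain1}
[\delta Z]\le C\big(\delta_0+[\delta X]\big).
\end{equation}
In the other direction, \eqref{eq:q} gives $|\dot{\bar q}|\le CB$, and so
\[
|\delta W|+|\delta(W_q\dot q)|\le C\big(|\delta q|+|\delta\dot q|+|\dot{\bar q}|\,|\delta q|\big)\le C\|\delta Z\|_{\cH}.
\]
Thus \eqref{eq:I1} yields
\begin{equation}\label{eq:gain2}
[\delta X]\le C\delta_0+\frac C\omega\,[\delta Z].
\end{equation}
For large $\omega$, \eqref{eq:gain1} and \eqref{eq:gain2} imply $[\delta Z]\le C\delta_0$. Since $t_1$ is arbitrary,
\begin{equation}\label{eq:contract}
\|Z(t)-\bar Z(t)\|_{\cH}\le Ce^{-\sigma t}\|Z(0)-\bar Z(0)\|_{\cH}.
\end{equation}

\emph{Step 2: The periodic solution.}
Apply \eqref{eq:contract} to $Z^0(\cdot+\Pi)$ and $Z^0$. The increments of the sequence $Z^0(n\Pi)$ decay geometrically, so it converges in $\cH$. Let $Z^\Pi$ be the solution starting at its limit. By \eqref{eq:contract}, $Z^0(\cdot+n\Pi)\to Z^\Pi$ uniformly. Hence $Z^\Pi$ is $\Pi$-periodic and bounded by $B$. Taking $\bar Z=Z^\Pi$ gives \eqref{eq:stable} for every solution of the truncated system. In particular, that system has no other $\Pi$-periodic solution.

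\emph{Step 3: Its size.}
Evaluate \eqref{eq:I1}--\eqref{eq:I3} along $Z^\Pi$ at time $t+n\Pi$ and let $n\to\infty$, so that the initial terms vanish. Since $|\dot q^\Pi|\le CB$, \eqref{eq:I1} gives $|X^\Pi|\le C/\omega$. Then \eqref{eq:I2} gives $\|z^\Pi\|\le C/\omega$, and \eqref{eq:q} gives \eqref{eq:size1} and $|q^\Pi|\le C/\omega$. If $m=2$, then $\dot F$ is a component of $X$, so \eqref{eq:I3} gives \eqref{eq:size2}.

\emph{Step 4: Removing the cutoff.}
For large $\omega^*$ and small $\varepsilon$, Step~3 and \eqref{eq:stable} give $|q(t)|\le\rho/2$ for all $t\ge0$ whenever $\|Z(0)-Z^\Pi(0)\|_{\cH}\le\varepsilon$. The true and truncated systems coincide where $|q|\le\rho$. So the existence, uniqueness and stability statements hold for the true system.

Finally, \eqref{eq:stable} and \eqref{eq:size1} give $\limsup_{t\to\infty}\max_x|\alpha(t,x)|\le C/\omega$. Now \eqref{eq:outputs} gives \eqref{eq:b1} and \eqref{eq:b2}, and $|y-y^*|=\frac{|H|}2|\Theta-\Theta^*|^2$ gives \eqref{eq:b3}.
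\end{proof}

Bounds \eqref{eq:b1}--\eqref{eq:b3} are (93)--(95) of \cite{B25}. The remaining bound (92) there concerns $\vartheta$ and the energy of a transformed state $\zeta$, for which $\zeta_t+c\zeta-i\zeta_{xx}$ is a fixed linear combination of $T\psi_{tt}$ and $T\psi_t$. The norm in (92) is therefore at most $C\|Z\|_{\cH}$, as is $|\vartheta|+\|\beta_{xx}\|+\|\beta_t\|$. So \eqref{eq:size2} contains that bound.

The threshold $\cb^*$ does not depend on $K$, and $K$ need not be large. As usual in averaging, $\omega^*$ and $C$ depend on the fixed parameters, including $K$ and $a$, and uniqueness refers to a region independent of $\omega$. If the map is globally quadratic, $\rho$ is arbitrary.

\section{The Role of the Low-Pass Filter}\label{sec:filter}

In this section we use the orthonormal basis
\[
e_n(x)=\sqrt2\cos(\sqrt{\lambda_n}\,x),\quad \lambda_n=(n+\tfrac12)^2\pi^2,\quad n\ge0 .
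\]
It satisfies $\cA e_n=(i\lambda_n-c)e_n$ and $|e_n'(1)|=\sqrt{2\lambda_n}$.

\subsection{Filtering the Entire Feedback}

The laws (89)--(90) of \cite{B25} have the form
\begin{equation}\label{eq:old}
\dot U_j+\cb U_j=\langle k_j,\beta\rangle+\langle l_j,\beta_t\rangle+b_jU_1+g_jG,
\end{equation}
for $j=1,2$, with real constants $b_j,g_j$ and smooth real kernels $k_j,l_j$. There, $l_1(x)$ is a linear combination of $1-x$ and two integrals over $[x,1]$. Hence $l_1(1)=0$ for every choice of the gains.

We consider weak solutions of \eqref{eq:error}, \eqref{eq:old}. These are continuous in the energy norm
\[
\mathcal N=|\vartheta|+|U_1|+|U_2|+\|\beta_{xx}\|+\|\beta_t\|,
\]
have $\beta_x(t,0)=0$ and $\beta(t,1)=U_1$, and satisfy the PDE in the form
\begin{equation}\label{eq:weak}
\tfrac{d}{dt}\langle l,\beta_t\rangle=l'(1)U_2-\langle l'',\beta_{xx}\rangle
\end{equation}
for all real $l\in D(\cA)$. The norm $\mathcal N$ is that of \cite[Sec.~IV]{B25} together with the filter states.

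The authors of \cite{B26} note that their placement of the filter retains the damping of the beam. The next result shows that the earlier placement loses exponential stability. It is in the spirit of Gibson's theorem on compact feedback \cite{Gibson}.

\begin{prop}\label{prop:false}
Let $Q\in C^2(\mathbb R)$, $a\ne0$, $\cb,\omega>0$ and $l_1(1)=0$. Then no periodic solution of \eqref{eq:error}, \eqref{eq:old} is locally exponentially stable in the norm $\mathcal N$. This remains true if some terms on the right of \eqref{eq:old} are multiplied by $\hat H$.
\end{prop}

\begin{proof}
Suppose that one is. Since $\langle l_1,e_n\rangle\to0$, for large $n$ there is a real $f_n\in C_c^\infty(0,1)$ with $\|f_n\|=1$, $\langle l_1,f_n\rangle=0$ and $\langle f_n,e_n\rangle\ge\frac12$. Add $\varepsilon f_n$ to the initial value of $\beta_t$, which preserves the compatibility conditions of classical solutions. Let $\delta$ denote the difference from the periodic solution. For a fixed small $\varepsilon$, this difference has norm at most $C\varepsilon e^{-\sigma t}$. Here and below, constants do not depend on $n$.

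Put $v_n=\langle\delta\beta_t-i\delta\beta_{xx},e_n\rangle$ and $V=\delta\dot U_1-i\delta U_2$. From \eqref{eq:weak} and $\langle\beta_{xx},e_n\rangle=-e_n'(1)U_1-\lambda_n\langle\beta,e_n\rangle$, we get $\dot v_n=i\lambda_nv_n+ie_n'(1)V$. As $v_n(t)\to0$,
\begin{equation}\label{eq:moment}
\frac\varepsilon2\le|v_n(0)|=\sqrt{2\lambda_n}\,\Big|\int_0^\infty e^{-i\lambda_nt}V(t)\,dt\Big| .
\end{equation}

Take a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let $l^\sharp(x)=l_1'(0)\,x\,\chi(\sqrt{\lambda_n}\,x)$ and $l^\flat=l_1-l^\sharp$. Because $l_1(1)=0$, we have $l^\flat\in D(\cA)$, and
\[
\|l^\sharp\|\le C\lambda_n^{-3/4},\qquad \|l^\flat\|_{H^2}\le C\lambda_n^{1/4}.
\]
By \eqref{eq:old}, $V=V^\sharp+V^\flat$, where $V^\sharp=\langle l^\sharp,\delta\beta_t\rangle$ and $V^\flat$ is a fixed linear combination of $\delta U_1$, $\delta U_2$, $\langle k_1,\delta\beta\rangle$, $\langle l^\flat,\delta\beta_t\rangle$ and $\delta G$. Differentiate these five terms using \eqref{eq:old}, \eqref{eq:weak} and $\dot\vartheta=\beta(t,0)$. Both solutions are bounded, so
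\begin{align*}
|V^\sharp|&\le C\varepsilon\lambda_n^{-3/4}e^{-\sigma t},\\
|V^\flat|+|\dot V^\flat|&\le C\varepsilon\lambda_n^{1/4}e^{-\sigma t}.
\end{align*}
Integrating the $V^\flat$ term by parts in \eqref{eq:moment} gives $\frac12\le C\lambda_n^{-1/4}$, which is false for large $n$.

Like $G$, the estimate $\hat H$ is a $C^2$ function of $(t,\vartheta)$, periodic in $t$. By the product rule, the same splitting and bounds hold when factors $\hat H$ are present.
\end{proof}

\subsection{The First-Order Filter}

For $m=1$, the next result recovers the state bound of \cite{B26} and shows that its order cannot be improved. In particular, \eqref{eq:size2} fails without the second filter stage.

\begin{prop}\label{prop:sharp}
In Theorem~\ref{thm:main} with $m=1$, we have $\sup_t\|Z^\Pi(t)\|_{\cH}\le C\omega^{-1/2}$. For $\omega=\lambda_n/3$ and $n$ large, this supremum is at least $C^{-1}\omega^{-1/2}$.
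\end{prop}

\begin{proof}
We work along $Z^\Pi$, extended periodically to all real $t$. We know that $|X|+|q|\le C/\omega$ and $|\dot F|\le C$, so it remains to estimate $\cA z$. Put
\[
I_n(g)=\int_0^\infty e^{(i\lambda_n-c)s}g(t-s)\,ds .
\]
Since $\lambda_n-\lambda_k\in2\pi^2\mathbb Z$, the functions $e^{i\lambda_ns}$ are orthogonal on every interval of length $1/\pi$. Bessel's inequality on consecutive intervals, and the triangle inequality in $\ell^2$, give $\sum_n|I_n(g)|^2\le C\sup|g|^2$.

By \eqref{eq:d}, $d_n=\langle d,e_n\rangle=-e_n'(1)/(\lambda_n+ic)$. Hence \eqref{eq:I2} and \eqref{eq:I3} give
\begin{equation}\label{eq:modes}
|\langle\cA z,e_n\rangle|=\sqrt{2\lambda_n}\,|I_n(F)|=|d_n|\,|F-I_n(\dot F)| .
\end{equation}
Use the first expression for $\lambda_n\le\omega$. Use the second for $\lambda_n>\omega$, where $|d_n|^2\le2/\omega$. Then
\[
\|\cA z\|^2\le C\omega\sup|F|^2+C\omega^{-1}\sup|\dot F|^2\le C/\omega .
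\]

For the lower bound, the right side of \eqref{eq:filter} equals
\[
K\mu\gamma\Big(\frac{2y^*}{a}\sin\omega t+Ha\sin^3\omega t\Big)+\cO(1/\omega).
\]
So the coefficient $F_3$ of $e^{3i\omega t}$ in $F$ satisfies $|F_3|\ge C^{-1}/\omega$ for large $\omega$. If $3\omega=\lambda_n$, the corresponding coefficient of $I_n(F)$ is $F_3/c$. By \eqref{eq:modes}, $\sup_t\|\cA z\|\ge\sqrt{6\omega}\,|F_3|/c$, which proves the claim.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The ES theorem of \cite{B25} does not hold for its printed laws. All of its conclusions hold for the revised laws of \cite{B26} with a second-order filter. With the first-order filter, all of them hold except the bound on the whole state, whose sharp order is $\omega^{-1/2}$. The stability proof rests on the two inequalities \eqref{eq:gain1} and \eqref{eq:gain2}, and the only estimate it needs for the PDE semigroup is \eqref{eq:decay}. As in the earlier work, the map is exactly quadratic near its maximum, the full beam state is measured, and the probing amplitude $r(\omega)$ grows like $e^{\sqrt\omega}$. Relaxing these requirements is left for future work.

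\begin{thebibliography}{99}

\bibitem{Liu} Z. Liu, J. Liu, and W. He, ``Partial differential equation boundary control of a flexible manipulator with input saturation,'' \emph{Int. J. Syst. Sci.}, vol. 48, no. 1, pp. 53--62, 2017.

\bibitem{He} W. He and S. Zhang, ``Control design for nonlinear flexible wings of a robotic aircraft,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 25, no. 1, pp. 351--357, 2017.

\bibitem{SGK} A. Smyshlyaev, B.-Z. Guo, and M. Krstic, ``Arbitrary decay rate for Euler-Bernoulli beam by backstepping boundary feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 5, pp. 1134--1140, 2009.

\bibitem{Ren} B. Ren, J.-M. Wang, and M. Krstic, ``Stabilization of an ODE-Schr\"odinger cascade,'' \emph{Syst. Control Lett.}, vol. 62, pp. 503--510, 2013.

\bibitem{KW} M. Krstic and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol. 36, no. 4, pp. 595--601, 2000.

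\bibitem{OKT} T. R. Oliveira, M. Krstic, and D. Tsubakino, ``Extremum seeking for static maps with delays,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, pp. 1911--1926, 2017.

\bibitem{OK} T. R. Oliveira and M. Krstic, \emph{Extremum Seeking through Delays and PDEs}. SIAM, 2022.

\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, ``Averaging in infinite dimensions,'' \emph{J. Integral Equations Appl.}, vol. 2, pp. 463--494, 1990.

\bibitem{B25} P. H. F. Biazetto, G. A. de Andrade, T. R. Oliveira, and M. Krstic, ``Extremum seeking boundary control for Euler-Bernoulli beam PDEs,'' arXiv:2504.07772, 2025.

\bibitem{B26} P. H. F. Biazetto, G. A. de Andrade, T. R. Oliveira, and M. Krstic, ``Extremum seeking for static maps via boundary control of an Euler--Bernoulli PDE,'' arXiv:2611.39191, 2026.

\bibitem{KS} M. Krstic and A. Smyshlyaev, \emph{Boundary Control of PDEs: A Course on Backstepping Designs}. SIAM, 2008.

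\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{Pavlov} A. Pavlov, A. Pogromsky, N. van de Wouw, and H. Nijmeijer, ``Convergent dynamics, a tribute to Boris Pavlovich Demidovich,'' \emph{Syst. Control Lett.}, vol. 52, pp. 257--261, 2004.

\bibitem{KK} I. Karafyllis and M. Krstic, ``On the existence of periodic solutions with applications to extremum-seeking,'' arXiv:2602.13615, 2026.

\bibitem{GKN} A. Ghaffari, M. Krstic, and D. Ne\v{s}i\'c, ``Multivariable Newton-based extremum seeking,'' \emph{Automatica}, vol. 48, no. 8, pp. 1759--1767, 2012.

\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

\bibitem{Gibson} J. S. Gibson, ``A note on stabilization of infinite dimensional linear oscillators by compact linear feedback,'' \emph{SIAM J. Control Optim.}, vol. 18, no. 3, pp. 311--316, 1980.

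\end{thebibliography}

\end{document}
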